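# On volume expansion by normalization and the almost-everywhere convergence of iterated correlation matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration that replaces a matrix by the Pearson correlation matrix of its rows, that is, by the Gram matrix of its layer-normalized rows. It has been observed since the 1960s that generic inputs converge to a rank-one matrix with entries ±1, and the clustering algorithm CONCOR relies on this behavior. Existing proofs cover only inputs that are already near such a matrix, or matrices of order at most four. We prove convergence for Lebesgue-almost every input, in every order, at an eventually doubly exponential rate. The proof shows that in each rank $r\ge2$ the iteration is injective and strictly expands a weighted volume. One factor of the Jacobian can be expressed through the determinant-to-trace ratio known as isometry.

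## 1 Introduction

Center each row of a matrix, scale it to unit length, and form the Gram matrix of the results. McQuitty [1] and Breiger, Boorman and Arabie [2] found that repeating this step typically produces a *sign matrix* $ss^\top$, where $s\in\{\pm1\}^n$ is not constant. The limit splits the rows into two clusters. Under the name CONCOR, the procedure became a standard tool in social network analysis, and it also underlies Chen's generalized association plots [5].

Not every input reaches a sign matrix, because there are fixed points of higher rank [3]. The natural conjecture is that the exceptions have measure zero. Without the scaling of the rows, this would follow from the power method. With it, the eigenvectors change at every step. One must then exclude attractors of every kind, periodic or chaotic, in every rank.

We take the notion of isometry from the analysis of normalization by Joudaki, Daneshmand and Bach [10]. They measure a Gram matrix by a scale-invariant volume, its isometry. A determinant separates angles from lengths, so the effect of normalization reduces to the inequality of arithmetic and geometric means (AM–GM). They consider the volume spanned by one configuration, and we consider the volume of a set of configurations. The resulting Jacobian determinant also factors, and one factor is a product of reciprocal isometries.

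**Contributions.** We first show that the iteration is injective on the matrices whose rank it preserves (Theorem 1). We then prove that it strictly expands a weighted volume in each rank $r\ge2$ (Theorem 2). From these two facts we deduce our main result: for every $n$, almost every $n\times n$ correlation matrix converges to a sign matrix (Theorem 4). The same holds within each rank $r\ge 2$, and hence for random data matrices. It follows that sign matrices are the only stable periodic points.

## 2 Related works

Schwartz [3] analyzed iterated covariances by spectral methods and left the normalized iteration open. Kruskal [4] gave a local convergence argument near sign matrices, whose quantitative estimate was corrected by Alhajj Hassan [8]. Chen [5] showed that the rank cannot increase and described the elliptical geometry of the iterates. Experiments up to order 2000 are reported in [6].

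Global results are recent. Alhajj Hassan [7] treated $n=3$. Cheng et al. [9] treated $n=4$, proving that every orbit converges and that almost every limit is a sign matrix. Both works classify all fixed points. Several elementary tools used below appear in [9] for $n=4$: the Gram-vector form (1), a case of the lift (2), a compact invariant set, and the quadratic decay of a small eigenvalue. Our argument needs no classification of fixed points and applies to all $n$.

The map (1) resembles Tyler's iteration [11], with centering added and the exponent reversed. Proving almost-everywhere convergence by an expanded density, in place of a Lyapunov function, is the principle of Rantzer [12]. The new ingredients here are injectivity, the choice of density, and the Jacobian inequality.

## 3 Preliminaries

**Notation.** Fix $n\ge3$. We write $\mathbb E$ for the average over an index $i\le n$, which is usually suppressed. Variances, covariances and the norm $\|\cdot\|$ of a function of $i$ refer to this average. Eigenvalues $\lambda_j$ are listed in decreasing order. The correlation matrices of rank $r$ form a smooth manifold $\mathcal S_r$. The Gram map from $n$-tuples of unit vectors spanning $\mathbb R^r$ is a submersion onto $\mathcal S_r$. A set is *null* if it has Lebesgue measure zero in charts.

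**Iteration setup.** Let $f(P)$ be the correlation matrix of the rows of $P$. Thus $f(P)=DPHPD$ for symmetric $P$, where $H=I-\frac1n\mathbf{11}^\top$ and the positive diagonal matrix $D$ normalizes the diagonal. The only correlation matrix at which $f$ is undefined is $\mathbf{11}^\top$.

Write $P\in\mathcal S_r$, $r\ge2$, as the Gram matrix of unit vectors $x_i\in\mathbb R^r$, and set
$$m=\mathbb Ex,\qquad y=x-m,\qquad C=\mathbb E\,yy^\top,\qquad v=\operatorname{tr}C=1-|m|^2,\qquad c=C/v .$$
Rows $i$ and $j$ of $P$ have covariance $x_i^\top Cx_j$. Hence $f(P)$ is the Gram matrix of
$$x_i'=C^{1/2}x_i\,/\,|C^{1/2}x_i|. \tag{1}$$
Let $\mathcal S_r^\circ\subset\mathcal S_r$ be the open set where $C\succ0$, or equivalently where $f$ preserves the rank. For $2\le r<n$ its complement is null, since generic points do not lie in an affine hyperplane. The eigenvalues of $c$ are $c_1\ge\dots\ge c_r$, and they sum to one.

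**The lifted map.** Fix nonzero vectors $a_1,\dots,a_n$ spanning $\mathbb R^r$. For $M\succ0$, let $\Gamma(M)$ be the Gram matrix of the vectors $M^{1/2}a_i/|M^{1/2}a_i|$. Define
$$F(M)=\operatorname{Cov}\Big(\frac{Ma}{\sqrt{a^\top Ma}}\Big),\qquad \mathcal D=\{M\succ0:F(M)\succ0\}. \tag{2}$$
By (1), $f\circ\Gamma=\Gamma\circ F$ on $\mathcal D$. The map $F$ is homogeneous of degree one. It commutes with linear changes of coordinates, and it is unaffected by positive rescalings of the $a_i$. At any given $M$ we may therefore assume $M=I$ and $a_i=x_i$.

**Volume and isometry.** We give positive definite matrices the congruence-invariant volume $\det(M)^{-(r+1)/2}dM$. The Jacobian of $F$ for this volume depends only on $P=\Gamma(M)$, and we denote it by $\mathcal J(P)$. By homogeneity, it is also the Jacobian of the induced map on matrices modulo scale.

**Definition 1** ([10]). The *isometry* of a $p\times p$ positive definite matrix $S$ is $\mathcal I(S)=\det(S)^{1/p}/(\frac1p\operatorname{tr}S)$.

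We apply this to the principal planes of $C$. By AM–GM,
$$\mathcal A:=\prod_{j<l}\mathcal I\big(\operatorname{diag}(c_j,c_l)\big)^{-1}=\prod_{j<l}\frac{c_j+c_l}{2\sqrt{c_jc_l}}\ \ge1 .$$

## 4 Volume expansion by normalization

A map with a large Jacobian can still have an attractor if it folds the space. We first show that $F$ does not fold.

**Theorem 1.** *The map $F$ is injective on $\mathcal D$.*

**Geometric interpretation.** The vector $Ma/\sqrt{a^\top Ma}$ is the point of the ellipsoid $\{z:z^\top M^{-1}z=1\}$ with outer normal $a$. The theorem says that an ellipsoid is determined by the covariance of its support points in $n$ prescribed directions, provided this covariance is nonsingular.

*Proof of Theorem 1.* Suppose two matrices have the same image $C\succ0$. We may assume that they are $I$ and $\Lambda=\operatorname{diag}(\ell_j)$, and that $a_i=x_i$ are unit vectors. Put $t=\sqrt{x^\top\Lambda x}$, $z=\Lambda x/t$ and $\tau=\mathbb Et$. Then $\operatorname{Cov}z=\operatorname{Cov}x=C$. Define
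$$V=\sum_j\frac{(\ell_j-\tau)^2}{\ell_j}\,C_{jj}.$$
We have $\ell_jx_j-\tau z_j=(t-\tau)z_j$ in each coordinate $j$. The triangle inequality for standard deviations gives $(\ell_j-\tau)^2C_{jj}\le\mathbb E(t-\tau)^2z_j^2$. Since $z^\top\Lambda^{-1}z=1$, summing yields $V\le\operatorname{Var}t$.

For two points $x,\bar x$ of the configuration,
$$(t-\bar t)(t+\bar t)=(x+\bar x)^\top(\Lambda-\tau I)(x-\bar x).$$
If $x\ne\bar x$, then $|\Lambda^{1/2}(x+\bar x)|<t+\bar t$. Therefore
$$(t-\bar t)^2\le|\Lambda^{-1/2}(\Lambda-\tau I)(x-\bar x)|^2,$$
strictly unless the right side vanishes. Averaging over pairs gives $\operatorname{Var}t<V$ unless $V=0$. So $V=0$ and $\Lambda=\tau I$. Homogeneity forces $\tau=1$. ∎

### 4.1 Isometry and the Jacobian

The Jacobian $\mathcal J$ can be small when the points $x_i$ are tightly clustered. Such a cluster is spread out by the next step. To account for this, we weight the volume by a power of the *spread*
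$$h(P)=\operatorname{tr}C^{1/2}.$$

**Theorem 2.** *For every $r\ge2$ and $P\in\mathcal S_r^\circ$,*
$$\mathcal J(P)\,\Big(\frac{h(f(P))}{h(P)}\Big)^{2r}>1 .$$

We derive here the factorization behind this inequality. The estimates that complete the proof are in Appendix A.

Give symmetric matrices the inner product $\langle B',B\rangle=\operatorname{tr}(B'CB)$. Differentiating (2) at $M=I$ gives
$$\operatorname{tr}\big(B'\,DF[B]\big)=2\langle B',B\rangle-\mathbb E\big[(x^\top B'y)(x^\top Bx)\big]=:\langle B',TB\rangle .$$
Relative to the Frobenius inner product, $\langle\cdot,\cdot\rangle$ has determinant $\prod_{j\le l}v(c_j+c_l)/2$. Dividing by $\det(C)^{(r+1)/2}$, we obtain
$$\mathcal J=\mathcal A\,\det T .$$

Since $TI=I$, the determinant of $T$ equals that of its compression to
$$\mathrm{Sym}_0=\{B=B^\top:\operatorname{tr}BC=0\},\qquad d:=\dim\mathrm{Sym}_0=\tfrac12(r-1)(r+2).$$
Put $u=m+\frac34y$. Define two operators from $\mathrm{Sym}_0$ to the mean-zero functions of $i$:
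$$NB=u^\top By,\qquad QB=y^\top By .$$
For $B\in\mathrm{Sym}_0$, the function $x^\top By=NB+\frac14QB$ has mean zero. Also $x^\top Bx-m^\top Bm=2(NB-\frac14QB)$. The symmetric part of the compression is therefore $2Y$, where
$$Y=I-N^*N+\tfrac1{16}Q^*Q .$$
Lemma A.2 shows that $Y\succ0$. The Ostrowski–Taussky inequality [13, §7.8] states that a real matrix with positive definite symmetric part has determinant at least that of its symmetric part. Thus
$$\mathcal J\ge2^d\,\mathcal A\,\det Y. \tag{3}$$

Squaring the matrix contributes $2^d$, and the lack of isometry of $C$ contributes $\mathcal A$. Normalization costs $\det Y$. This cost is limited because $\operatorname{tr}N^*N\le r$, whereas $d$ grows quadratically in $r$.

**Corollary 3.** *For $r\ge2$, $f$ maps $\mathcal S_r^\circ$ diffeomorphically onto an open subset of $\mathcal S_r$.*

*Proof.* Let $P'\in\mathcal S_r$ have Gram vectors $a_i$, and use them in (2). If $F(M)=I$, then $f(\Gamma(M))=P'$. Conversely, suppose $f(P)=P'$ with $P\in\mathcal S_r^\circ$. Rotate the Gram vectors of $P$ so that $x_i'=a_i$. Then $M=C^{-1}$ satisfies $\Gamma(M)=P$ and $F(M)=I$.

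The equation $F(M)=I$ has at most one solution by Theorem 1, and $DF$ is invertible by Theorem 2. By the implicit function theorem, the solution persists under perturbation of the $a_i$ and depends smoothly on them. ∎

## 5 Convergence to sign matrices

**Theorem 4.** *Let $n\ge3$ and $2\le R\le n$. For almost every $P\in\mathcal S_R$ there are a sign matrix $ss^\top$ and constants $K>0$, $\rho\in(0,1)$ such that*
$$\max_{i,j}|f^t(P)_{ij}-s_is_j|\le K\rho^{2^t}\qquad\text{for all }t\ge0 .$$

The case $R=n$ says that Lebesgue-almost every correlation matrix converges to a sign matrix.

The proof, in Appendix B, has three steps.

1. Each eigenvalue of $f^t(P)$ either stays bounded below or decays doubly exponentially. Every orbit therefore has a *limiting rank* $r$.
2. Within $\mathcal S_r$, $r\ge2$, the weights in Theorem 2 telescope. A set of orbits that do not collapse has exponentially growing volume. The region available to it grows only polynomially, so the set is null.
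3. An orbit of higher rank with limiting rank $r$ shadows one of these exceptional orbits. The shadowing map pulls null sets back to null sets.

## 6 Implications for clustering

**Corollary 5.** *Let $X$ be a random $n\times p$ matrix whose entries have a joint density, with $p\ge3$. Iterated row correlation started at $X$ converges almost surely to a sign matrix.*

*Proof.* The centered, normalized rows have a joint density on $(S^{p-2})^n$. At configurations of maximal rank $R=\min(n,p-1)\ge2$, the Gram map is a submersion onto $\mathcal S_R$. So the first iterate has a density on $\mathcal S_R$, and Theorem 4 applies. ∎

In particular, adding arbitrarily small Gaussian noise to such a data matrix makes CONCOR converge to a bipartition almost surely.

**Corollary 6.** *The basins of the sign matrices form an open dense subset of the correlation matrices. No other fixed point or periodic orbit is Lyapunov stable.*

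*Proof.* By Lemma B.1, the union of the basins is the set where $\lambda_2(f^tP)<1/L_0$ for some $t\ge1$. This set is open, and it is dense by Theorem 4. Any other stable periodic orbit would have a neighborhood disjoint from it. ∎

Whether a fixed point of rank greater than one can be asymptotically stable was asked in [7] and answered for $n=4$ in [9]. Corollary 6 answers it for all $n$.

## 7 Discussion

**Exceptional orbits.** Theorem 4 makes no assertion about the dynamics on the exceptional null set. Inputs with exact symmetries may belong to that set.

**Length of the transient.** The constants $K$ and $\rho$ depend on the input, as they must near an unstable fixed point. It remains to bound the typical number of steps, as a function of $n$, before doubly exponential convergence begins.

## Appendix outline

- Appendix A proves Theorem 2.
  - A.1 bounds the growth of the spread.
  - A.2 bounds the least eigenvalue of $Y$ and the trace of $N^*N$.
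  - A.3 and A.4 combine these bounds for $r\ge3$.
  - A.5 treats $r=2$.
- Appendix B proves Theorem 4, following the three steps of Section 5.

## A Proof of Theorem 2

Choose coordinates in which $c$ is diagonal. For vectors $b,b'$, write $\tilde b=c^{1/2}b$ and $(b\wedge b')_{jl}=b_jb'_l-b_lb'_j$. Set
$$\xi=C^{-1/2}y,\qquad w=(x^\top cx)^{-1/2},\qquad k_0=m^\top cm,\qquad k=\mathbb E\,x^\top cx=k_0+v\operatorname{tr}c^2 .$$
Let $\mathbb E'$ be the average with weights $|y|^2/v$, and put
$$\theta=(\mathbb E'w)^{-2},\qquad z=\theta/k,\qquad \phi(z)=\frac{4z}{(1+\sqrt z)^2}\le\sqrt z .$$
Note that $\theta\le c_1$ and $k\le k_0+vc_1\le c_1$. The constraint $|x|=1$ gives
$$|y|^2=v-2m\cdot y,\qquad x\cdot y=\tfrac12(|y|^2+v),\qquad 1-|u|^2=\tfrac v4+\tfrac3{16}|y|^2,\qquad \mathbb E|y|^4=v(v+4k_0). \tag{4}$$

We also use
$$\sigma=\sum_j c_j^{1/2},\qquad \kappa=\Big(\sum_j c_j^{2/3}\Big)^3,\qquad \gamma=\frac1{c_1+c_2}\ge1,\qquad A=\tfrac34\gamma\kappa .$$
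These satisfy
$$\sigma^2\le r,\qquad \kappa\ge1/c_1,\qquad \kappa\ge\sigma^4/r,\qquad\text{and}\qquad \kappa\ge\sigma^3/\sqrt r\ \text{ if }r\le7. \tag{5}$$
The first and third follow from Hölder's inequality, and the second from $c_j^{2/3}\ge c_jc_1^{-1/3}$. For the last, observe that on $[0,1.4]$
$$6t^4-6t^3-(t^6-1)=(t-1)^2(1+2t+3t^2-2t^3-t^4)\ge0,$$
and sum over $t=(rc_j)^{1/6}\le7^{1/6}<1.4$.

### A.1 Growth of the spread

**Lemma A.1.** *We have $\big(h(f(P))/h(P)\big)^2\ge1/(\sigma^2k\,\phi(z))$ and $\mathbb E[|\xi|^2x^\top cx]\ge\kappa\theta$.*

*Proof.* Let $Z=\mathbb E\,x'\xi^\top$. The coordinates of $\xi$ are orthonormal with mean zero, so $\operatorname{Cov}x'\succeq ZZ^\top$. Hence
$$h(f(P))\ge\operatorname{tr}(ZZ^\top)^{1/2}\ge\operatorname{tr}Z=\frac{\mathbb E[w\,x\cdot y]}{\sqrt v}=\frac{\sqrt v}2(\mathbb E'w+\mathbb Ew)\ge\frac{\sqrt v}2\big(\theta^{-1/2}+k^{-1/2}\big).$$
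The last step is Jensen's inequality. Since $h(P)=\sigma\sqrt v$, the first claim follows.

Let $e=y/|y|$ and $\chi=e^\top c^{-1}e$. Then $\mathbb E'ee^\top=c$, and $\chi^{1/3}\ge e^\top c^{-1/3}e$ by concavity. Hölder's inequality gives
$$\mathbb E[|\xi|^2x^\top cx]/\theta=\mathbb E'[\chi w^{-2}]\,(\mathbb E'w)^2\ge(\mathbb E'\chi^{1/3})^3\ge\kappa. \qquad∎$$

### A.2 Least eigenvalue and trace

For $j<l$ define
$$g_{jl}=c_j+c_l+\frac{3(c_j-c_l)^2}{c_j+c_l}=\frac{4(c_j^2-c_jc_l+c_l^2)}{c_j+c_l}.$$
By Cauchy–Schwarz, all real $\omega,t$ satisfy
$$\tfrac3{16}(c_j+c_l)t^2+\frac{\big(\omega+\frac34(c_j-c_l)t\big)^2}{c_j+c_l}\ge\frac{\omega^2}{g_{jl}}. \tag{6}$$
In this subsection, $G$ is any number such that
$$G\ge\max\Big\{1,\ \max_{j<l}g_{jl},\ \frac{4c_1}{1+3c_r}\Big\},\qquad\text{and}\qquad\eta:=k/G. \tag{7}$$

The map $B\mapsto BC^{1/2}$ identifies $\mathrm{Sym}_0$ isometrically with a subspace $\mathcal V$ of the $r\times r$ matrices with the Frobenius norm. An orthonormal basis of $\mathcal V^\perp$ is
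$$c^{1/2},\qquad \big(\sqrt{c_j}\,e_je_l^\top-\sqrt{c_l}\,e_le_j^\top\big)\big/\sqrt{c_j+c_l}\quad(j<l). \tag{8}$$
On mean-zero functions, let $\Pi$ be the orthogonal projection onto the span of the coordinates of $\xi$. Put $S=\Pi+\sqrt{8/9}\,\Pi^\perp$.

**Lemma A.2.** *We have $Y\succeq I-(SN)^*SN\succeq\min(\eta,\frac13)\,I$.*

*Proof.* The first inequality holds because $\Pi^\perp N=\frac34\Pi^\perp Q$.

For the second, take a mean-zero function $p$ and write
$$p=\alpha\cdot\xi+p^\perp,\qquad py=C^{1/2}\alpha+c^{1/2}U\xi+\zeta .$$
Here $p^\perp$ and $\zeta$ are orthogonal to all affine functions of $\xi$, and $U=\sqrt v\,\mathbb E[p\,\xi\xi^\top]$ is symmetric. By (4),
$$\sum_jc_jU_{jj}=-2\tilde m\cdot\alpha,\qquad \|p\|^2=\tfrac v4\|p\|^2+\tfrac3{16}\|py\|^2+\|pu\|^2 .$$
The element $N^*p$ corresponds to the projection onto $\mathcal V$ of $\mathbb E[p\,u\xi^\top]=m\alpha^\top+\frac34c^{1/2}U$. Using the basis (8), we get the identity
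$$\begin{aligned}
\|p\|^2-\|N^*p\|^2={}&\tfrac v4\|p\|^2+\tfrac34\alpha^\top C\alpha+\Big[\tfrac3{16}\|\zeta\|^2+\|p^\perp m+\tfrac34\zeta\|^2\Big]\\
&+\Big[\tfrac3{16}\sum_jc_jU_{jj}^2+\tfrac14(\tilde m\cdot\alpha)^2\Big]\\
&+\sum_{j<l}\Big[\tfrac3{16}(c_j+c_l)U_{jl}^2+\frac{\big((\tilde m\wedge\alpha)_{jl}+\frac34(c_j-c_l)U_{jl}\big)^2}{c_j+c_l}\Big].
\end{aligned}$$
Minimizing over $\zeta$ shows that the first bracket is at least $\frac14(1-v)\|p^\perp\|^2$. The second is at least $(\tilde m\cdot\alpha)^2$ by Jensen's inequality. The others are bounded by (6). Lagrange's identity and (7) then give
$$\|p\|^2-\|N^*p\|^2\ge\tfrac14\|p^\perp\|^2+\Big(\frac{v(1+3c_r)}4+\frac{k_0}G\Big)|\alpha|^2\ge\tfrac14\|p^\perp\|^2+\eta|\alpha|^2 .$$
Consequently $SNN^*S\preceq(1-\eta)\Pi+\frac23\Pi^\perp$. ∎

**Lemma A.3.** *Let $\delta=r-\operatorname{tr}N^*N$ and $\tau=\mathbb E[|\xi|^2y^\top(I-\gamma c)y]$. Then $\delta\ge r\eta$, and*
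$$\delta\ge A\theta+\tfrac r4(v+\gamma k_0)+\tfrac3{16}\tau-(\gamma-1)\big(\tfrac9{16}v+\tfrac14k_0\big),\qquad \tau\ge\big(\tfrac1{c_1}-\gamma\big)(v+4k_0). \tag{9}$$
*If $r=2$, then also $\operatorname{tr}Q^*Q=\tau$.*

*Proof.* Let $b$ be any vector-valued function. By (8), the operator $B\mapsto b^\top By$ on $\mathrm{Sym}_0$ has squared Hilbert–Schmidt norm
$$\mathbb E\Big[|b|^2|\xi|^2-(\tilde b\cdot\xi)^2-\sum_{j<l}\frac{(\tilde b\wedge\xi)_{jl}^2}{c_j+c_l}\Big].$$
Taking $b=y$ and $r=2$ proves the last claim. Taking $b=u$ gives
$$\delta=\tfrac r4v+\mathbb E\Big[\tfrac3{16}|y|^2|\xi|^2+(\tilde u\cdot\xi)^2+\sum_{j<l}\frac{(\tilde u\wedge\xi)_{jl}^2}{c_j+c_l}\Big]. \tag{10}$$
Since $u\cdot y=\frac34v-\frac12m\cdot y$, we have $\mathbb E(\tilde u\cdot\xi)^2=\frac9{16}v+\frac14k_0$.

Put $t_{jl}=\sqrt v\,\xi_j\xi_l$. Then
$$(\tilde u\wedge\xi)_{jl}=(\tilde m\wedge\xi)_{jl}+\tfrac34(c_j-c_l)t_{jl},\qquad |y|^2|\xi|^2=v\sum_jc_j\xi_j^4+\sum_{j<l}(c_j+c_l)t_{jl}^2 .$$
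Moreover $v\sum_jc_j\xi_j^4\ge|y|^4/v$. Applying (6) pointwise in (10) yields
$$\delta\ge\tfrac{r+3}4v+k_0+(r-1)k_0/G\ge r\eta,$$
where the last step uses $rc_r\le1$ and (7).

For (9), bound the sum in (10) below by $\gamma\big(|\tilde u|^2|\xi|^2-(\tilde u\cdot\xi)^2\big)$. Then substitute
$$|\tilde u|^2=\tfrac34x^\top cx+\tfrac14k_0-\tfrac3{16}y^\top cy$$
and apply Lemma A.1. The bound on $\tau$ follows from $|\xi|^2\ge|y|^2/(vc_1)$, from $I-\gamma c\succeq(1-\gamma c_1)I\succeq0$, and from (4). ∎

### A.3 Reduction to a scalar inequality for $r\ge3$

Write $b=c_l/c_j$, so that $g_{jl}=4c_j(1-b+b^2)/(1+b)$. This is at most $2c_j$ if $b\ge\frac12$, and at most $4c_j/(1+2b)$ if $b\le\frac12$. The following choices therefore satisfy (7):
$$G=\begin{cases}\max\Big\{3c_1,\ \dfrac{4c_1^2}{c_1+2c_3},\ \dfrac{4c_1}{1+3c_3}\Big\},&r=3,\\[2mm] \max\Big\{1,\ 3c_1,\ \dfrac{4c_1}{1+2c_r}\Big\},&r=4,5,6,\\[2mm] \max\{1,\ 4c_1\},&r\ge7.\end{cases}$$
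In every case $G\ge3c_1$. Hence $\eta\le\frac13$, and $\eta\le\frac49Ak$ by (5).

**The determinant.** The eigenvalues $\nu_i$ of $(SN)^*SN$ lie in $[0,1-\eta]$, and $\sum\nu_i\le r-\delta\le r(1-\eta)$. The concave function $\sum\log(1-\nu_i)$ is minimized at a vertex of this polytope. A vertex has at most $r$ nonzero coordinates. A product of $r$ numbers, each at least $\eta$ and with a given sum, is smallest when $r-1$ of them equal $\eta$. Thus
$$\det Y\ge\eta^{r-1}\delta',\qquad \delta':=\delta-(r-1)\eta\ \ge\eta. \tag{11}$$

**The excess $\delta'$.** Inequality (9) reads $\delta\ge A\theta+b_0k_0+b_1v$, where
$$b_0=\frac{(r-4)\gamma+1}4+\frac3{4c_1},\qquad b_1=\frac r4+\frac9{16}-\frac3{16}\Big(4\gamma-\frac1{c_1}\Big).$$
We have $b_0c_1\ge\frac23$. This is clear for $r\ge4$, and for $r=3$ it follows from $(\gamma-1)c_1\le c_3\le\frac13$. Next, $c_2\ge(1-c_1)/(r-1)$ and Cauchy–Schwarz give
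$$4\gamma\le\frac{4(r-1)}{1+(r-2)c_1}\le\big(2\sqrt{r-1}-\sqrt{r-2}\big)^2+\frac1{c_1}\le r+0.4+\frac1{c_1}.$$
So $b_1\ge(r+7.8)/16>\frac23$. It follows that $\delta\ge A\theta+2\eta$, that is, $\delta'\ge A\theta-(r-3)\eta$. Using either $\eta\le\delta'$ or $\eta\le\frac49Ak$, we obtain
$$\delta'\ge Ak\,\mu_r(z),\qquad \mu_r(z):=\max\Big\{\frac z{r-2},\ z-\frac49(r-3)\Big\}.$$
Together with (3), (11) and Lemma A.1, this gives
$$\mathcal J\Big(\frac{h\circ f}h\Big)^{2r}\ge\frac{3\cdot2^d}{4\Psi_r}\cdot\frac{\gamma\kappa\mathcal A}{\sigma^{2r}G^{r-1}},\qquad \Psi_r:=\sup_{z>0}\frac{\phi(z)^r}{\mu_r(z)}. \tag{12}$$

**The constants $\Psi_r$.** The function $\phi^r/z$ increases up to $\sqrt z=r-1$, where it attains its maximum
$$\psi_r=(2-2/r)^{2r}/(r-1)^2 .$$
Hence $\Psi_r\le(r-2)\psi_r$. We need better bounds in two cases.

- For $r=4$, the ratio $\phi^4/\mu_4$ increases on $z\le\frac89$. Beyond that point, its derivative in $t=\sqrt z$ has the sign of $3t^2-t^3-\frac{16}9$, which is positive up to $t=2.7$. So $\Psi_4\le\psi_4/(1-\frac4{9\cdot2.7^2})<3.04$.
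- For $r=5$, splitting at $z=3$ gives $\Psi_5\le\max\{\phi(3)^5,\frac{27}{19}\psi_5\}<10.8$.

### A.4 The scalar inequality

It remains to show that the right side of (12) exceeds one.

**The case $r\ge8$.** Let $b$ be the mean of $c_j/c_1$ over $j\ge2$, so that $1/c_1=1+(r-1)b$. The function $\log\frac{1+t}{2\sqrt t}$ is convex on $(0,1]$. Keeping only the pairs $(1,j)$ in $\mathcal A$ gives
$$\frac{\mathcal A^{1/(r-1)}}{c_1}\ge\frac{(1+b)(1+(r-1)b)}{2\sqrt b}\ge\frac{1+rb}{2\sqrt b}\ge\sqrt r .$$
Hence $\mathcal A^{1/(r-1)}/G\ge2^{-1/2}$. By (5), the right side of (12) is at least
$$\tfrac34\big(2^{(r+1)/2}/r\big)^{r-1}\big/\Psi_r .$$
For $r=8$ the numerator exceeds $1086$, while $\Psi_8<948$. For $r\ge9$ we have $\Psi_r<4^{r-1}/16$. The numerator equals $\frac34(\frac89)^8\,4^8>4^8/4$ when $r=9$, and it exceeds $\frac34\,4^{r-1}$ when $r\ge10$.

**The cases $3\le r\le7$.** By the last bound in (5), it suffices to prove
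$$\Xi(c):=\frac{\sigma^{2r-3}G^{r-1}}{\gamma\mathcal A}<\Theta_r:=\frac{3\cdot2^d}{4\sqrt r\,\Psi_r} \tag{13}$$
separately for each term in the maximum defining $G$. Lower bounds for $\Theta_r$ appear in Table 1. The term $G=1$ gives $\Xi\le r^{r-3/2}<\Theta_r$ for $4\le r\le7$. The term $3c_1$ is redundant for $r=5,6$: it exceeds $4c_1/(1+2c_r)$ only if $c_r>\frac16$, which forces $3c_1<1$.

For each remaining term, one evaluation bounds $\Xi$ on the whole simplex. The function $\Xi_0=\Xi/\sigma^{2r-3}$ is a monomial divided by a product of affine functions with nonnegative coefficients. Fix a point $c^0$ of the simplex, and put
$$\rho_j=\frac{c_j}{c_j^0},\qquad \alpha_j=\frac{\partial\log\Xi_0}{\partial\log c_j}(c^0),\qquad \beta_j=\alpha_j+\Big(r-\frac32\Big)\frac{\sqrt{c_j^0}}{\sigma(c^0)} .$$
Explicitly, $\alpha_j$ is the value at $c^0$ of
$$(r-1)\frac{\partial\log G}{\partial\log c_j}+\frac{r-1}2-\sum_{l\ne j,\ \{j,l\}\ne\{1,2\}}\frac{c_j}{c_j+c_l}.$$
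Weighted AM–GM, applied to each affine factor, gives $\Xi_0(c)\le\Xi_0(c^0)\prod_j\rho_j^{\alpha_j}$. Suppose that all $\alpha_j\ge0$. Then $\log t\le t-1$ and Cauchy–Schwarz give
$$\log\frac{\Xi(c)}{\Xi(c^0)}\le2\sum_j\beta_j(\sqrt{\rho_j}-1)\le2\Big(\sum_j\frac{\beta_j^2}{c_j^0}\Big)^{1/2}-2\sum_j\beta_j=:\epsilon .$$

| $r$ | $G$ | $c^0$ | $\min\alpha_j\ge$ | $\epsilon\le$ | $\Xi(c^0)\le$ | $\Theta_r\ge$ |
|---|---|---|---|---|---|---|
| 3 | $3c_1$ | (.65, .19, .16) | .34 | .001 | 9.39 | 9.86 |
| 3 | $4c_1^2/(c_1+2c_3)$ | (.74, .165, .095) | .11 | .002 | 9.26 | 9.86 |
| 3 | $4c_1/(1+3c_3)$ | (.725, .18, .095) | .09 | .001 | 8.91 | 9.86 |
| 4 | $3c_1$ | (.6, .14, .13, .13) | .34 | .005 | 45.2 | 63.1 |
| 4 | $4c_1/(1+2c_4)$ | (.645, .14, .125, .09) | .10 | .003 | 60.1 | 63.1 |
| 5 | $4c_1/(1+2c_5)$ | (.6, .115, .105, .105, .075) | .13 | .002 | 437 | 508 |
| 6 | $4c_1/(1+2c_6)$ | (.56, .1, .092, .092, .092, .064) | .20 | .013 | 3750 | 4360 |
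| 7 | $4c_1$ | (.51, .09, .08, .08, .08, .08, .08) | .35 | .015 | 80000 | 144000 |

*Table 1: Values of the explicit formulas above at the listed points.*

Every row has $e^\epsilon\,\Xi(c^0)<\Theta_r$. This proves (13), and hence Theorem 2 for $r\ge3$.

### A.5 The case $r=2$

Put $s=2\sqrt{c_1c_2}$. Then $d=2$, $\gamma=1$, $\mathcal A=1/s$ and $\sigma^2=1+s$. Take $G=g_{12}=4-3s^2$. This satisfies (7), because
$$(1+3c_2)G/4-c_1=c_2(1-3c_2)^2\ge0 .$$
With $\beta=1/c_1-\frac12$, the same inequality says that $\beta\ge1/G+\frac14$. Lemma A.3 gives
$$\operatorname{tr}Y=\delta+\frac\tau{16}\ge A\theta+\beta k_0+\frac{1+c_1}{4c_1}\,v\ge A\theta+\beta k .$$
The last step is equivalent to $(1-c_1)(2c_1-1)(3-2c_1)\ge0$.

Since $Y$ is $2\times2$, we have $\det Y\ge t(\operatorname{tr}Y-t)$ whenever $Y\succeq tI$. By (3) and Lemma A.1, we must show
$$4\det Y>s(1+s)^2k^2\phi(z)^2. \tag{14}$$

**Suppose $\eta\le\frac13$.** Taking $t=\eta$ and using (5),
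$$4\det Y\ge\frac{k^2}G(3\kappa z+1)\ge\frac{k^2(1+s)^{3/2}}G\,(2.12\,z+0.353).$$
We have $Gs\sqrt{1+s}<2.39$. Indeed, $Gs\le\frac{16}9$ always, which suffices for $s\le0.8$, and $Gs\le1.664$ for $s\ge0.8$.

We also have $\phi^2\le0.883\,z+0.147$. For $z\le1$ this follows from $\phi^2\le z$. For $z\ge1$ the function $\phi^2$ is concave, and we use its tangent at $z=(11/9)^2$. Since $2.39\,(0.883z+0.147)<2.12z+0.353$, inequality (14) follows.

**Suppose $\eta>\frac13$.** Then $3c_1>G$, which forces $c_1<0.87$. Taking $t=\frac13$, it suffices to prove
$$\tfrac43\big(A\theta+\beta k-\tfrac13\big)-s(1+s)^2k\theta>0 .$$
This expression is affine in $\theta\in[0,c_1]$. It is positive at $\theta=0$, since $\beta k\ge\eta>\frac13$. At $\theta=c_1$ it is affine in $k\in[0,c_1]$, and it is positive at $k=0$ since $Ac_1\ge\frac34$. Only the corner $k=\theta=c_1$ remains. By (5), positivity there follows from
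$$\frac1{\sqrt{2(1+s)}}+\frac{8/(9c_1)-2/3}{(1+s)^2}>sc_1 .$$
The right side is at most $3\sqrt3/8<0.65$. Divide the range of $c_1$ at $0.5,\ 0.7,\ 0.75,\ 0.78,\ 0.81,\ 0.84,\ 0.87$. On each interval, bound the left side below by evaluating $s$ at the left endpoint and $8/(9c_1)$ at the right endpoint. The six values exceed $0.650,\ 0.651,\ 0.653,\ 0.651,\ 0.652,\ 0.655$, respectively. This proves (14) and completes the proof of Theorem 2. ∎

## B Proof of Theorem 4

### B.1 The limiting rank

Let $\mathcal K$ be the compact set of correlation matrices having an entry at most $1-4/n$.

**Lemma B.1.** *The map $f$ sends every correlation matrix other than $\mathbf{11}^\top$ into $\mathcal K$. There is $L_0\ge1$ such that $\lambda_j(f(P))\le L_0\lambda_j(P)^2$ for all $P\in\mathcal K$ and all $j$. If $\lambda_2(f^tP)<1/L_0$ for some $t\ge1$, then $P$ satisfies the conclusion of Theorem 4.*

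*Proof.* Let $P_{ij}=1-\Delta$ be a smallest entry. Each centered row has length at most $\sqrt n\Delta/2$. After normalization, row $i$ has inner product at least $2/\sqrt n$ with $e_i-e_j$, and row $j$ has inner product at most $-2/\sqrt n$. Their squared distance is thus at least $8/n$, so $f(P)_{ij}\le1-4/n$.

The factor $D$ in $f(P)=DPHPD$ is bounded on $\mathcal K$, and $PHP\preceq P^2$. This gives the eigenvalue bound.

Under the last hypothesis, $\lambda_2$ decays doubly exponentially. Truncating the spectrum and renormalizing the diagonal shows that $f^tP$ is within $O(\lambda_2(f^tP))$ of a rank-one correlation matrix. For large $t$ this is a sign matrix, as $f^tP\in\mathcal K$. Sign matrices are fixed by $f$ and are finite in number, so by continuity it is eventually the same one. ∎

Define the *limiting rank* of an orbit as the largest $r$ such that $\lambda_r(f^tP)\ge1/L_0$ for all $t\ge1$. All later eigenvalues tend to zero.

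### B.2 Orbits that keep their rank

**Lemma B.2.** *For $2\le r<n$, the set $\mathcal N_r=\{P\in\mathcal S_r:\inf_t\lambda_r(f^tP)>0\}$ is null in $\mathcal S_r$.*

*Proof.* Fix spanning unit vectors $a_i$ and $\varepsilon>0$, and consider matrices $M$ modulo scale. Let $\Omega$ consist of those $M$ with condition number at most $1/\varepsilon$ such that $\lambda_r(f^t\Gamma(M))\ge\varepsilon$ for all $t\ge0$.

The corresponding orbits stay in the set
$$\{P\in\mathcal S_r:\lambda_r(P)\ge\varepsilon,\ \lambda_r(f(P))\ge\varepsilon\},$$
which is a compact subset of $\mathcal S_r^\circ$. On it, $h$ and the eigenvalues of $C$ are bounded above and away from zero. The left side of Theorem 2 is continuous, so it is at least some $q>1$ there. The ratios of $h$ telescope, and $F^t$ is injective on $\Omega$ by Theorem 1. Therefore
$$\operatorname{vol}(F^t\Omega)\ge\text{const}\cdot q^t\operatorname{vol}(\Omega).$$

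On the other hand, $F(M)=M^{1/2}CM^{1/2}$, so every $M\in F^t\Omega$ has condition number $e^{O(t)}$. Some principal $r\times r$ submatrix $W$ of $\Gamma(M)$ has $\det W\ge\varepsilon^r/\binom nr$. In the basis formed by the corresponding $a_i$, we have $M=EWE$ with $E$ positive and diagonal. In these coordinates the invariant volume is a constant multiple of
$$\det(W)^{-(r+1)/2}\,dW\,\prod_{j<r}d\log(E_{jj}/E_{rr}).$$
Each of these logarithms is $O(t)$, and there are finitely many bases. Hence $\operatorname{vol}(F^t\Omega)=O(t^{r-1})$. Comparing the two bounds gives $\operatorname{vol}(\Omega)=0$.

Letting $\varepsilon\to0$, we see that for every spanning configuration $a$, the set of $M$ with $\Gamma(M)\in\mathcal N_r$ is null. By Fubini's theorem, there is an $M$ for which the set of such $a$ is null. For this $M$, the map $a\mapsto\Gamma(M)$ is a submersion onto $\mathcal S_r$. So $\mathcal N_r$ is null. ∎

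### B.3 Orbits that lose rank in the limit

**Lemma B.3.** *For $2\le r<R<n$, the points of $\mathcal S_R$ with limiting rank $r$ form a null set.*

*Proof.* Let $\Lambda_0$ consist of the $P\in\mathcal K\cap\mathcal S_r$ with $\lambda_r(f^tP)\ge1/L_0$ for all $t\ge0$. Put $\Lambda=\bigcap_tf^t(\Lambda_0)$. This is a compact subset of $\mathcal S_r^\circ$ with $f(\Lambda)=\Lambda$. It contains all accumulation points of every orbit with limiting rank $r$.

Let $Z$ be the set of correlation matrices whose whole forward orbit stays within $\varepsilon$ of $\Lambda$. Every orbit with limiting rank $r$ enters $Z$. The complement of $\mathcal S_R^\circ$ is null, and by Corollary 3 the restriction of $f$ to $\mathcal S_R^\circ$ pulls null sets back to null sets. It therefore suffices to show that $Z\cap\mathcal S_R$ is null for some $\varepsilon>0$.

**The shadowing map.** Work in the affine space of symmetric matrices with unit diagonal. Near $\Lambda$, let $g$ be the nearest-point projection onto $\mathcal S_r$, followed by the inverse of $f|_{\mathcal S_r^\circ}$. By Corollary 3, $g$ is smooth. On a fixed neighborhood of $\Lambda$, there is $L\ge2$ that bounds the first two derivatives of $f$ and $g$ and satisfies
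$$|g(f(P))-P|\le L\operatorname{dist}(P,\mathcal S_r),\qquad \operatorname{dist}(f(P),\mathcal S_r)\le L\operatorname{dist}(P,\mathcal S_r)^2 .$$
The first bound holds because $g\circ f$ is the identity on $\mathcal S_r$. For the second, $f(P)=DPHPD$ is positive semidefinite with $\lambda_{r+1}=O(\operatorname{dist}(P,\mathcal S_r)^2)$. We truncate its spectrum and renormalize the diagonal.

Set $\pi_t=g^t\circ f^t$ and $\varrho=2L\varepsilon$. Take $P\in Z$, and let $P'$ lie in the ball $B_t$ of radius $\varepsilon L^{-t-1}$ around $P$. For $j\le t+1$, the point $f^jP'$ is within $2\varepsilon$ of $\Lambda$ and within $\varrho^{2^j}$ of $\mathcal S_r$. Induction on $i\le j$ gives
$$|g^if^jP'-f^{j-i}P'|\le\sum_{l=0}^{i-1}L^{l+1}\varrho^{2^{j-i+l}}=O(\varepsilon).$$
So for small $\varepsilon$, both $\pi_t$ and $\pi_{t+1}$ are defined on $B_t$. On this ball,
$$|\pi_{t+1}-\pi_t|\le L^{t+1}\varrho^{2^t},$$
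and their second derivatives are at most $L_1^{t+1}$, with $L_1$ independent of $\varepsilon$.

It follows that $\pi=\lim\pi_t$ exists on $Z$ and takes values in $\mathcal S_r$, within $O(\varepsilon)$ of $\Lambda$. It satisfies $f\circ\pi=\pi\circ f$. Hence $\pi(Z)\subset\mathcal N_r$.

**Its derivative.** For $t\ge1$, apply Taylor's formula to $\pi_{t+1}-\pi_t$ with step $\varepsilon L^{-t-1}\varrho^{2^{t-1}-1}$. This gives
$$|D\pi_{t+1}(P)-D\pi_t(P)|\le L_2^t\,\varrho^{2^{t-1}},$$
with $L_2$ independent of $\varepsilon$. Thus $D\pi_t(P)$ converges to a linear map $\mathsf D_P=D\pi_1(P)+O(\varepsilon)$.

Let $P'\in Z$ with $s=|P'-P|\to0$, and choose $t=\lceil\sqrt{\log(1/s)}\rceil$. Then $P'\in B_t$ for small $s$. Moreover $|\pi-\pi_t|=o(s)$ at both points, and $L_1^{t+1}s^2=o(s)$. Consequently
$$\pi(P')-\pi(P)=\mathsf D_P(P'-P)+o(s).$$

**Pulling back the null set.** Let $\widehat Z\subset(S^{R-1})^n$ be the set of configurations with Gram matrix in $Z$. The configurations with Gram matrix in $\Lambda$ form a compact set. At each of them, $\pi_1\circ\mathrm{Gram}$ is a submersion to $\mathcal S_r$, as one sees by moving the vectors within their $r$-dimensional span. Hence, for small $\varepsilon$, the map $\pi\circ\mathrm{Gram}$ has a surjective derivative relative to $\widehat Z$ at every point of $\widehat Z$.

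We use the following standard fact [14, §3.1]: a map that is approximately differentiable almost everywhere on a set of positive measure agrees with a $C^1$ map on a subset of positive measure. If $\widehat Z$ had positive measure, the resulting $C^1$ map would be a submersion near a density point of that subset. It would send a set of positive measure into the null set $\mathcal N_r$, which a submersion cannot do. So $\widehat Z$ is null, and therefore so is $Z\cap\mathcal S_R$. ∎

### B.4 Conclusion

*Proof of Theorem 4.* Let $R<n$. By Lemmas B.2 and B.3, almost every point of $\mathcal S_R$ has limiting rank one. Lemma B.1 then gives the conclusion.

Now let $P\in\mathcal S_n$, and put $\mu=1/(\mathbf 1^\top P^{-1}\mathbf 1)\in(0,1)$. Then $P=(1-\mu)P'+\mu\mathbf{11}^\top$ with $P'\in\mathcal S_{n-1}$. Row correlations are unchanged by shifts and positive scalings, so $f(P)=f(P')$. If $\mathcal B$ is the null exceptional set in $\mathcal S_{n-1}$, the exceptional set in $\mathcal S_n$ therefore lies in the image of $\mathcal B\times(0,1)$ under
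$$(P',\mu)\mapsto(1-\mu)P'+\mu\mathbf{11}^\top .$$
This is a smooth map between manifolds of the same dimension $n(n-1)/2$, so the image is null. ∎
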